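# Linearizing Algebraic Constraints to Approach the Cramer-Rao Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how closely the constrained Cramer-Rao bound (CRB) can be approached when the parameter is confined to an algebraic set of dimension $d$ and degree $D$. No condition is placed on the curvature, the singularities, or the ambient dimension. The underlying geometric result is that, within a unit ball, such a set lies within distance $\eta$ of $dD^{O(1/\eta^2)}$ affine subspaces of dimension $d$. Given a sub-Gaussian statistic that is unbiased and efficient without the constraint, an estimator is constructed whose error matrix is at most $1+\epsilon$ times the constrained CRB, averaged over nearby points of the complexified set, plus a remainder of relative size $\epsilon+O_\epsilon(\log D/d)$. Smooth likelihoods with sub-Gaussian scores are covered once a pilot estimate is available. In white Gaussian noise, one estimator has mean-square error at most $\sigma^2(d+4\log D)$ at every point and every noise level. Its excess over $(1+\epsilon)d\sigma^2$, normalized by $\sigma^2$ and integrated over all noise levels on a logarithmic scale, is at most $6\log(11/\epsilon)\log D$. A penalty of order $\log D$ cannot be avoided.

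## I. Introduction

The Cramer-Rao bound (CRB) is useful to the extent that estimators come close to it. Its constrained version was developed in [2]–[4], and Do and Lozano [1] have extended it to arbitrary sets through the span of the tangent cone. Less is known about reaching it. Maximum likelihood does so asymptotically at a fixed smooth point [5], which leaves three situations unaccounted for:

- *Corners.* There, the unbiased CRB ceases to describe the mean-square error (MSE) of good estimators [1, Sec. VI-B].
- *Threshold effects.* The sample size at which the asymptotics take hold depends on the parameter, and may diverge near a corner.
- *High dimensions.* The dimension may grow with the sample size.

Nonasymptotic guarantees are of two kinds (see Table I). For a union of $D$ subspaces of dimension $d$ in Gaussian noise, Leung and Barron [6] achieve an MSE of $\sigma^2(d+4\log D)$. Dalalyan and Salmon [7] extend this to families of affine estimators, and note that their technique stops there. For curved sets, covering numbers [8], [9] and the theory in [10] bound the MSE up to constant or logarithmic factors, which is too coarse for a comparison with the CRB.

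**Table I. Existing Guarantees and Their Restrictions**

| Reference | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| [5] | ✓ | ✗ | ✗ | ✗ | ✗ |
| [6], [7] | ✗ | ✓ | ✗ | ✓ | ✓ |
| [8]–[10] | ✗ | ✗ | ✓ | ✗ | ✓ |
| **Thm. 2** (sub-Gaussian statistic) | ✗ | ✗ | ✗ | ✗ | ✗ |
| **Thm. 3** | ✗ | ✗ | ✗ | ✓ | ✓ |

*Restrictions: 1. Asymptotics at a fixed smooth point. 2. Constraint made of flat pieces. 3. Leading term not within $1+\epsilon$ of the CRB. 4. Gaussian noise. 5. Scalar error rather than error matrix.*

This paper treats any subset of a real algebraic set. It shows that such a constraint can be replaced by a *linear* constraint of the same dimension, selected from the data at a cost governed by the logarithm of the degree. On a linear constraint, a projection attains the CRB. Under the assumptions of Sec. IV, two conclusions follow:

1. If $\log D=o(d)$, the CRB is attained to first order, uniformly over the set.
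2. For any $D$, the number of octaves of sample size over which it is missed by more than a fixed fraction is $O(\log D/d)$, wherever the parameter lies.

The geometric tool is the Gaussian density of Huisken [11] and Colding and Minicozzi [12]. Its isotropic monotonicity, including the version with a moving center [13], is known, and here the real and imaginary parts are given separate variances. The estimators rely on exponential weights, as in [6], [14], [15]. Complexification is also used in [16], to cover a particular polynomial image by balls.

Sec. II sets up the Gaussian density, and Sec. III uses it to linearize the constraint. Sec. IV contains the estimation results. Sec. V applies them to common sets, and Sec. VI discusses what remains open.

## II. The Gaussian Density of a Variety

**Definition 1** *(Type).* A nonempty set $\Theta\subset\mathbb R^k$ has type $(d,D)$, for positive integers $d$ and $D$, if it lies in a complex algebraic variety $V\subset\mathbb C^k$ whose irreducible components have dimension $d$ and degrees summing to at most $D$.

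Components of lower dimension can be enlarged into cylinders without raising the degree. Inequality constraints are allowed, since $\Theta$ can be any subset of $V\cap\mathbb R^k$. Throughout, $\Theta$ and $V$ are as in Def. 1.

Identify $\mathbb C^k$ with $\mathbb R^{2k}$, with $z=x+\mathrm ix'$ and $\langle z_1,z_2\rangle=\operatorname{Re}z_1^*z_2$. Integrals over $V$ use the $2d$-dimensional Hausdorff measure, under which almost every point is smooth. At a smooth point $z$, let the columns of $U_z$ be a complex basis of the tangent space, let $P_z$ be the orthogonal projection onto it, and let $S_z=\operatorname{Re}P_z$. Then $0\le S_z\le I$ and $\operatorname{tr}S_z=d$. The squared distance from $c$ to the affine tangent space at $z$ is
$$\ell_c(z)=\|(I-P_z)(z-c)\|^2 .$$

Two classical facts are needed.

- **F1** [17, Ch. 3]. The volume of $V$ in any ball of radius $r$ is at most $D\pi^dr^{2d}/d!$. It is at least $\pi^dr^{2d}/d!$ if the center is in $V$.
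- **F2** [18, 5.4.19]. The variety is area minimizing and hence stationary. That is, $\int_V\operatorname{tr}(P_z\nabla X)\,dz=0$ for every compactly supported smooth vector field $X$, with the trace taken over $\mathbb R^{2k}$.

Both hold regardless of singularities.

**Definition 2** *(Gaussian density).* For $c\in\mathbb R^k$ and $a,\alpha>0$,
$$F(c;a,\alpha)=\frac{1}{(2\pi)^d(a\alpha)^{d/2}}\int_V\exp\Big(-\frac{\|x-c\|^2}{2a}-\frac{\|x'\|^2}{2\alpha}\Big)dz .$$
The probability measure on $V$ proportional to the integrand is $\nu=\nu_{c,a,\alpha}$, and $\nu[\cdot]$ denotes its expectation. Further,
$$m=m(c;a,\alpha)=\nu[x],\qquad v_1=\nu[\|x-m\|^2],\qquad v_2=\nu[\|x'\|^2].$$
When $\alpha=a$, we write $F(c;a)$ and $\nu_{c,a}$.

**Lemma 1.** For $c,c'\in\mathbb R^k$ and $a,\alpha,s>0$:

(a) $v_1/a^2+v_2/\alpha^2\ge d/a+d/\alpha$.

(b) $F(c;a,\alpha)\le F(c';a+s,\alpha+s)\,e^{\|c-c'\|^2/(2s)}$.

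(c) $F(c;a,\alpha)\le D$, and $F(c;a)\ge1$ if $c\in V$.

(d) $\|m-c\|^2\le2a\log\big(F(m;a,\alpha)/F(c;a,\alpha)\big)$.

(e) $\nu_{c,a}[\ell_c]=2a^2\frac{d}{da}\log F(c;a)$.

*Proof.* See App. A. ∎

For $\theta\in\Theta$, the function $\log F(\theta;a)$ is thus nondecreasing in $a$ and confined to $[0,\log D]$. By (e), the tangent spaces at a given scale can miss $\theta$ only insofar as this function grows at that scale. All scales share the single budget $\log D$.

## III. A Linear Approximation of the Constraint Set

### A. Covering by Affine Subspaces

Covering a $d$-dimensional ball by balls $\eta$ times as large takes at least $\eta^{-d}$ of them. With affine subspaces in place of balls, the exponential dependence on $d$ disappears, even for curved and singular sets.

**Theorem 1.** Let $0<\eta\le1$. The part of $\Theta$ in any ball of radius $R$ lies within distance $\eta R$ of a union of at most
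$$d\,D^{121/\eta^2}$$
real affine subspaces of dimension $d$.

*Proof.* See App. B. ∎

### B. Selecting a Tangent Space from Data

The statistical counterpart of Thm. 1 needs no bounding ball. Let $y',y''\in\mathbb R^k$ be independent with a common mean $c$, each satisfying
$$\mathbb E\,e^{h^\top(y-c)}\le e^{\tau^2\|h\|^2/2}\qquad\text{for all }h\in\mathbb R^k. \tag{1}$$
Fix $0<\beta\le1/8$ and set $a_0=\tau^2/\beta^2$. Draw $a=a_0e^u$ with $u$ uniform on $[0,1]$. Then draw $z\in V$ from the density proportional to
$$\exp\Big(-\frac{1}{2a}\Big\|z-\frac{y'+y''}{2}\Big\|^2-\frac{\beta}{\tau^2}\big\langle(I-P_z)(z-y'),\,(I-P_z)(z-y'')\big\rangle\Big). \tag{2}$$
The inner product is an unbiased estimate of $\ell_c(z)$. It is at least $-\|y'-y''\|^2/4$, so (2) is integrable.

**Lemma 2.** For any $\theta\in\Theta$, let
$$\Lambda=\log\frac{F(\theta;8a_0)}{F(\theta;a_0/2)},\qquad \mathcal E=\tau^2\Big(\beta d+\frac{\Lambda}{\beta^2}\Big)+2\|c-\theta\|^2 .$$
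Then $\mathbb E\,\ell_c(z)\le12\,\mathcal E$ and $\mathbb E\|z-c\|^2\le17\beta^{-3}\mathcal E$.

*Proof.* See App. C. ∎

If $c=\theta$ and $\log D\ll d$, a small $\beta$ gives $\mathcal E\ll\tau^2d$. The selected tangent space then misses $\theta$ by far less than the usual error in estimating $\theta$ itself.

## IV. Approaching the Constrained CRB

For a real matrix $W>0$, write $\|v\|_W^2=v^*Wv$. At each smooth point $z\in V$, define
$$B(z,W)=\operatorname{Re}\big[U_z(U_z^*WU_z)^{-1}U_z^*\big],$$
which satisfies $\operatorname{tr}(WB(z,W))=d$.

Suppose that $V$ has real equations and that $\Theta$ agrees with $V\cap\mathbb R^k$ near a smooth point $\theta$. If $J$ is the Fisher information of one observation, then $B(\theta,J)/n$ is the unbiased constrained CRB of [1] for $n$ observations. Thus $B$ extends that bound continuously to all smooth points of $V$.

### A. Sub-Gaussian Statistics

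Let $t_1,\dots,t_n\in\mathbb R^k$ be independent copies of an unconstrained estimate $t$ of $\theta\in\Theta$, with bias $b=\mathbb Et-\theta$. Assume that, for known $W>0$ and $K\ge1$ and for some $\kappa$,
$$\operatorname{Cov}t\le\kappa W^{-1},\qquad \mathbb E\,e^{h^\top(t-\mathbb Et)}\le e^{K^2h^\top W^{-1}h/2}\quad\text{for all }h. \tag{3}$$
A statistic that attains the unconstrained CRB has $b=0$, $W=J$, and $\kappa=1$.

**Theorem 2.** Assume (3). Let $0<\epsilon\le1$, $n\ge4/\epsilon$, and $C=(192K^2/\epsilon^2)^3$. From the data and $(V,W,K,\epsilon)$, one can construct an estimator $\hat\theta$ and a random smooth point $z\in V$ such that, for every $\theta\in\Theta$,
$$\mathbb E\big[(\hat\theta-\theta)(\hat\theta-\theta)^\top\big]\le\frac{(1+\epsilon)\kappa}{n}\,\mathbb E\big[B(z,W)\big]+\Delta, \tag{4}$$
where $\Delta\ge0$ and
$$\operatorname{tr}(W\Delta)\le\delta_n\equiv\frac{\epsilon d+C\Lambda_n}{n}+50\|b\|_W^2 .$$
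Moreover, $\|\mathbb E\hat\theta-\theta\|_W^2\le\delta_n$ and $\mathbb E\|z-\theta\|_W^2\le2C\delta_n$. The sequence $\Lambda_n$ depends only on $(V,W,K,\epsilon,\theta)$ and satisfies
$$0\le\Lambda_n\le\log D,\qquad\sum_{j\ge0}\Lambda_{2^jn}\le4\log D. \tag{5}$$

*Proof.* See App. D. ∎

For $b=0$, $W=J$, and $\kappa=1$, the theorem has the following consequences.

1. At every point, corners included, $n\,\mathbb E\|\hat\theta-\theta\|_J^2\le(1+2\epsilon)d+C\log D$.
2. At every point, $n\,\mathbb E\|\hat\theta-\theta\|_J^2\le(1+3\epsilon)d$ for all but $4C\log D/(\epsilon d)$ of the admissible sample sizes $n=2^j$.
3. Since (4) holds in the Loewner order, one estimator serves for every quadratic loss. At a smooth point, $\mathbb E[B(z,J)]\to B(\theta,J)$ as $n\to\infty$, because $B(\cdot,J)$ is bounded and continuous there.

### B. General Likelihoods

Let $y_1,\dots,y_n$ be independent with density $p(y;\theta)$ and Fisher information $J(\theta)$. Let $\tilde\theta$ be a pilot estimate computed from separate data, on which we condition. With $W=J(\tilde\theta)>0$, form the one-step statistic [19, Sec. 5.7]
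$$t=\tilde\theta+W^{-1}\nabla_\theta\log p(y;\tilde\theta),$$
and let $\rho=\|\tilde\theta-\theta\|_W$.

**Corollary 1.** Suppose that $t$ satisfies the second condition in (3) and that, for some $M$,
$$\|\mathbb Et-\theta\|_W\le M\rho^2,\qquad\operatorname{Cov}t\le(1+M\rho)W^{-1},\qquad 0<J(\theta)\le(1+M\rho)W. \tag{6}$$
Then the estimator of Thm. 2 satisfies
$$\mathbb E\big[(\hat\theta-\theta)(\hat\theta-\theta)^\top\big]\le\frac{(1+\epsilon)(1+M\rho)^2}{n}\,\mathbb E\big[B(z,J(\theta))\big]+\Delta,$$
with $n\operatorname{tr}(W\Delta)\le\epsilon d+C\log D+50M^2n\rho^4$.

*Proof.* Apply Thm. 2 with $\kappa=1+M\rho$. The last condition in (6) gives $B(z,W)\le(1+M\rho)B(z,J(\theta))$. ∎

Consider a sequence of problems with $K$ and $M$ bounded, $n\to\infty$, $\rho\to0$, and $n\rho^4=o(d)$. If $\log D=o(d)$, letting $\epsilon\to0$ slowly gives
$$n\,\mathbb E\|\hat\theta-\theta\|_{J(\theta)}^2\le(1+o(1))\,d .$$
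The pilot can be crude, since its squared error need only be $o(\sqrt{d/n})$ when $n\ge d$. The ambient dimension $k$ may exceed $n$.

**Example 1.** Let $y=\theta+\xi$, where $\xi$ has independent entries with density $f$. Assume that $\psi=-f'/f$ and its first two derivatives are bounded, as for logistic, Student, and Cauchy noise. Then $J=I_fI$, where $I_f=\mathbb E\psi^2=\mathbb E\psi'$. With $h=\theta-\tilde\theta$, the entries of $t-\theta$ are $\psi(\xi_j+h_j)/I_f-h_j$.

These entries are independent, with ranges of bounded length. By Taylor's theorem, their means are $O(h_j^2)$ and their variances are at most $1/I_f+O(|h_j|)$. Hence (6) holds, and Hoeffding's lemma gives (3). The constants $K$ and $M$ depend on $f$ alone.

### C. Gaussian Noise

For $y=\theta+w$ with $w\sim\mathcal N(0,\sigma^2I)$ and $\sigma$ known, the data need not be split and the constants become small. Define
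$$\hat\theta(y)=\int_0^\infty m\big(y;\,2(1+u)\sigma^2,\,3\sigma^2\big)\,e^{-u}\,du. \tag{7}$$

**Theorem 3.** For every $\theta\in\mathbb R^k$ and $\sigma>0$, the estimator in (7) satisfies
$$\mathbb E\|\hat\theta-\theta\|^2\le\operatorname{dist}^2(\theta,\Theta)+\sigma^2(d+4\log D). \tag{8}$$
For every $\theta\in\Theta$ and $0<\epsilon\le1$, it also satisfies
$$\int_0^\infty\bigg(\frac{\mathbb E\|\hat\theta-\theta\|^2}{\sigma^2}-(1+\epsilon)d\bigg)_{\!+}\frac{d\sigma^2}{\sigma^2}\le6\log\Big(\frac{11}{\epsilon}\Big)\log D. \tag{9}$$

*Proof.* See App. E. ∎

Eq. (8) carries the bound of [6] over to curved sets with its constants intact. It limits the height of the threshold effect, while (9) limits its area.

The theorem also covers $y=H\theta+w$, whose Fisher information $J=H^\top H/\sigma^2$ may be singular. Linear maps increase neither dimension nor degree. Estimating $H\theta$ by (7) and applying $H^\dagger$ therefore gives
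$$\mathbb E\big[(\hat\theta-\theta)^\top J(\hat\theta-\theta)\big]\le d+4\log D\qquad\text{for all }\theta\in\Theta .$$

### D. Necessity of the Penalty

The single-spike argument of [20] shows that the dependence on $D$ has the right order.

**Theorem 4.** Let $\Theta=\mathbb R^d\times\{e_1,\dots,e_D\}\subset\mathbb R^{d+D}$, which has type $(d,D)$, and consider the model of Sec. IV-C. As $D\to\infty$, uniformly in $d$, there is a noise level at which every estimator has worst-case MSE at least
$$\sigma^2\big(d+(2-o(1))\log D\big).$$
If also $\epsilon d=o(\log D)$, then for any estimators the supremum over $\theta\in\Theta$ of the integral in (9) is at least $(2-o(1))\log D$.

*Proof.* See App. F. ∎

On this set, the CRB equals $\sigma^2d$ everywhere. Hence, as $d\to\infty$, a worst-case MSE of $(1+o(1))\sigma^2d$ is achievable on all sets of type $(d,D)$ and at all noise levels if and only if $\log D=o(d)$.

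## V. Some Constraint Sets and Their Degrees

Table II lists types for several common sets. The second row follows from the degree formula in [21, Ex. 19.10]. The last two follow from Bézout's theorem and its bihomogeneous form, applied to the graph of the parameterization.

**Table II. Types of Some Constraint Sets**

| Set | $d$ | $D$ |
|---|---|---|
| $s$-sparse vectors in $\mathbb R^k$ | $s$ | $\binom ks$ |
| $p\times q$ matrices of rank at most $r$ | $r(p+q-r)$ | $\binom qr^{p-r}$ |
| Image of $\mathbb R^p$ under a polynomial map of degree $q\ge1$ | $p$ | $q^p$ |
| $\{A(\phi)g:\phi\in\mathbb R^p,\ g\in\mathbb R^N\}$, with $A$ polynomial of degree $q\ge1$ | $N+p$ | $\binom{N+p}{p}q^p$ |

*In the last two rows, $d\le k$ is assumed.*

**Example 2.** For the 1-sparse set of [1, Sec. VI-B], the unbiased CRB jumps from $\sigma^2$ to $k\sigma^2$ at the origin. By (8), an MSE of $\sigma^2(1+4\log k)$ is achievable on the whole set.

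**Example 3.** In the last row of Table II, a few parameters enter nonlinearly and many enter linearly, as when a long signal passes through a short unknown channel. Here $\log D\le p\log(eqd/p)$. The Gaussian MSE is thus at most $(1+o(1))\sigma^2d$, uniformly, whenever $p\log(qd)=o(d)$.

**Example 4.** Third-order tensors of bounded canonical rank form the image of a cubic map. Taking $d$ to be the number of parameters, $\log D\le d\log3$. By (9), the MSE exceeds $(1+2\epsilon)\sigma^2d$ only on a set of values of $\log\sigma^2$ of measure at most $7\epsilon^{-1}\log(11/\epsilon)$. This holds whatever the size, rank, and conditioning of the tensor.

## VI. Summary and Discussion

The tangent cone determines the constrained CRB. On algebraic sets, the degree limits how far good estimators can be from it. The reason is that the tangent spaces around a point pass close to that point at most scales, with a total discrepancy of at most $\log D$.

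### A. Scope of the Results

The estimators are generally biased and may take values outside $\Theta$, so the obstruction in [1, Sec. VI-A] does not apply. They involve integration over $V$, and no efficient algorithm is claimed. The constant in Thm. 2 is large and has not been optimized. For singular $J$, only the error in $H\theta$ is controlled.

### B. Open Questions

In (4), the CRB is averaged over points of $V$ near $\theta$, which may be complex. This is immaterial for the loss $\|\cdot\|_J^2$. Whether the average can be replaced by $B(\theta,J)$, uniformly over smooth points, is not settled here. Neither is the best dependence on $\eta$ in Thm. 1, nor whether (9) has a version with $\epsilon=0$.

## Appendix A

Let $Q=\|x-c\|^2/(2a)+\|x'\|^2/(2\alpha)$ and $G=\nabla Q=(x-c)/a+\mathrm ix'/\alpha$. For an affine field $X$, the volume growth in F1 allows F2 to be applied to $Xe^{-Q}$ through a cutoff. This gives
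$$\nu[\operatorname{tr}(P_z\nabla X)]=\nu[\langle X,P_zG\rangle].$$
As a real matrix, $P_z$ has two diagonal blocks equal to $S_z$, each of trace $d$. Taking $X$ constant and then $X=G$,
$$\nu[P_zG]=0,\qquad\nu[\|P_zG\|^2]=\frac da+\frac d\alpha. \tag{10}$$
With the constant vector $g=(m-c)/a$,
$$\frac{v_1}{a^2}+\frac{v_2}{\alpha^2}=\nu[\|G-g\|^2]\ge\nu[\|P_z(G-g)\|^2]=\nu[\|P_zG\|^2]+\nu[\|P_zg\|^2],$$
which proves (a).

Differentiation under the integral yields
$$\nabla_c\log F=\frac{m-c}{a},\qquad\operatorname{div}_cm=\frac{v_1}{a}, \tag{11}$$
$$\partial_a\log F=\frac{\|m-c\|^2+v_1}{2a^2}-\frac d{2a},\qquad\partial_\alpha\log F=\frac{v_2}{2\alpha^2}-\frac d{2\alpha}. \tag{12}$$
By (a), $(\partial_a+\partial_\alpha)\log F\ge\frac12\|\nabla_c\log F\|^2$. Move at constant speed from $(c,a,\alpha)$ to $(c',a+s,\alpha+s)$ in time $s$. Along this path, the derivative of $\log F$ is at least $-\|c-c'\|^2/(2s^2)$, which proves (b).

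Integrating F1 over the level sets of the Gaussian gives $F(c;a)\le D$, and $F(c;a)\ge1$ for $c\in V$. Let $a_+$ and $a_-$ be the larger and the smaller of $a$ and $\alpha$. Replacing both by $a_+$ in the exponent gives
$$F(c;a,\alpha)\le(a_+/a_-)^{d/2}F(c;a_+). \tag{13}$$
By (b) and (13), $F(c;a,\alpha)\le D\big(\frac{a_++s}{a_-+s}\big)^{d/2}$. Letting $s\to\infty$ proves (c).

Part (d) is Jensen's inequality:
$$\frac{F(m;a,\alpha)}{F(c;a,\alpha)}=\nu\Big[e^{(\|x-c\|^2-\|x-m\|^2)/(2a)}\Big]\ge e^{\|m-c\|^2/(2a)} .$$
A similar estimate for Gaussian mixtures appears in [22].

Finally, for $\alpha=a$, (10) reads $\nu[\|P_z(z-c)\|^2]=2da$. Adding the two derivatives in (12),
$$\frac d{da}\log F(c;a)=\frac{\nu[\|z-c\|^2]-2da}{2a^2}=\frac{\nu[\ell_c]}{2a^2},$$
which is (e). In particular, for $a=a_0e^u$ with $u$ uniform on $[0,1]$,
$$\mathbb E_u\,\nu_{c,a}[\ell_c]\le2ea_0\log\frac{F(c;ea_0)}{F(c;a_0)}. \tag{14}$$

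## Appendix B

If $D=1$, then $V$ is affine and one subspace suffices. Let $D\ge2$, and normalize the ball to be the unit ball at the origin.

First, a real subspace is attached to each smooth $z\in V$. The map $\theta\mapsto\ell_\theta(z)$ is a nonnegative quadratic on $\mathbb R^k$ with quadratic part $I-S_z$. It has a minimizer $c_z$, and
$$\ell_\theta(z)\ge(\theta-c_z)^\top(I-S_z)(\theta-c_z).$$
Since $S_z=(P_z+\bar P_z)/2\le(P_z+I)/2$, at most $d$ eigenvalues of $S_z$ exceed $1/2$. Let $\mathcal A_z$ be the affine subspace through $c_z$ spanned by $d$ leading eigenvectors of $S_z$. Then
$$\operatorname{dist}^2(\theta,\mathcal A_z)\le2\ell_\theta(z). \tag{15}$$

Set $a_0=\eta^2/(32e\log D)$. Let $\mathbb P_c$ be the law of $(u,z)$, where $u$ is uniform on $[0,1]$ and $z\sim\nu_{c,a}$ with $a=a_0e^u$. Fix $\theta\in\Theta$ with $\|\theta\|\le1$. By (14) and Lemma 1(c), the mean of $\ell_\theta$ under $\mathbb P_\theta$ is at most $\eta^2/16$. The event $E_\theta=\{\ell_\theta\le\eta^2/8\}$ thus has $\mathbb P_\theta(E_\theta)\ge1/2$.

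By Lemma 1(c)–(d), $m=m(\theta;a,a)$ satisfies $\|m-\theta\|^2\le2a\log D$. The Kullback-Leibler divergence then obeys
$$\mathrm{KL}(\nu_{\theta,a}\|\nu_{0,a})=\log\frac{F(0;a)}{F(\theta;a)}+\frac{\|\theta\|^2+2\theta^\top(m-\theta)}{2a}\le\Big(\sqrt{\log D}+\frac1{\sqrt{2a}}\Big)^2\le\frac{58\log D}{\eta^2}.$$
Average over $u$ and use $\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\mathbb P(E)\log\frac1{\mathbb Q(E)}-\log2$. This gives
$$\mathbb P_0(E_\theta)\ge p\equiv D^{-118/\eta^2}.$$

Take a maximal $\eta/2$-separated subset of the part of $\Theta$ in the unit ball. The open balls of radius $\eta/4$ around its points are disjoint and lie in the ball of radius $5/4$. By F1, the subset has at most $N_0=D(5/\eta)^{2d}$ points.

Draw $N=\lfloor p^{-1}\log N_0\rfloor+1$ independent points from $\mathbb P_0$. Since $N_0e^{-Np}<1$, some outcome has a draw in $E_\theta$ for every $\theta$ in the subset. By (15), the corresponding subspaces pass within $\eta/2$ of every point of the subset. They therefore pass within $\eta$ of every point of $\Theta$ in the ball. As $1+\log N_0\le dD^{3/\eta^2}$, we have $N\le dD^{121/\eta^2}$.

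## Appendix C

Translate and rescale so that $c=0$ and $\tau=1$. Fix $a$, and write $\nu=\nu_{0,a}$ and $\ell=\ell_0$. After discarding factors free of $z$, the law $\hat\nu$ defined by (2) has density proportional to $e^{-\beta\ell+\xi}$ with respect to $\nu$, where
$$\xi=h^\top(y'+y'')+\beta\,y'^\top S_zy'',\qquad h=\operatorname{Re}\Big[\frac z{2a}+\beta(I-P_z)z\Big].$$
For each $z$, $\mathbb E\xi=0$.

The variable $\xi$ is affine in each of $y'$ and $y''$. By (1), replacing them one at a time with independent standard Gaussian vectors $g'$ and $g''$ cannot decrease $\mathbb Ee^\xi$. Integrating in the independent coordinates $(g'\pm g'')/\sqrt2$ gives
$$\mathbb Ee^\xi\le\det(I-\beta^2S_z^2)^{-1/2}\exp\big(h^\top(I-\beta S_z)^{-1}h\big).$$
Now use $\operatorname{tr}S_z^2\le d$, $\|h\|^2\le\|z\|^2/(2a^2)+2\beta^2\ell$, $a\ge\beta^{-2}$, and $\beta\le1/8$. These yield
$$\log\mathbb Ee^\xi\le\beta^2d+\varphi(z),\qquad\varphi(z)\equiv\frac{\beta\ell}{2}+\frac{\beta^2\|z\|^2}{a}. \tag{16}$$

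By Jensen's inequality, applied twice,
$$\hat\nu[\varphi]\le\log\nu[e^{\varphi-\beta\ell+\xi}]-\log\nu[e^{-\beta\ell+\xi}]\le\log\nu[e^{\varphi-\beta\ell+\xi}]+\nu[\beta\ell-\xi].$$
Take expectations over the data. By the concavity of the logarithm and (16),
$$\mathbb E\,\hat\nu[\varphi]\le\beta^2d+\log\nu\big[e^{2\beta^2\|z\|^2/a}\big]+\beta\,\nu[\ell].$$
With $a'=a/(1-4\beta^2)$, the middle term equals
$$d\log\frac{a'}a+\log\frac{F(0;a')}{F(0;a)}\le5\beta^2d+\lambda,\qquad\lambda\equiv\log\frac{F(0;e^2a_0)}{F(0;a_0)},$$
because $F(0;\cdot)$ is nondecreasing. Averaging over $a$ with (14),
$$\mathbb E\varphi(z)\le6\beta^2d+\Big(1+\frac{2e}\beta\Big)\lambda\le6\beta\Big(\beta d+\frac\lambda{\beta^2}\Big).$$

Lemma 1(b) gives
$$F(0;e^2a_0)\le F(\theta;8a_0)e^{\|\theta\|^2/a_0},\qquad F(\theta;a_0/2)\le F(0;a_0)e^{\|\theta\|^2/a_0}.$$
Hence $\lambda\le\Lambda+2\beta^2\|\theta\|^2$, and so $\mathbb E\varphi(z)\le6\beta\mathcal E$. Both claims follow, since $\ell\le2\varphi/\beta$ and $\|z\|^2\le e\beta^{-4}\varphi$.

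## Appendix D

Multiplication by $W^{1/2}$ preserves dimension and degree. It reduces the problem to $W=I$, for which $B(z,I)=S_z$.

Let $y'$ and $y''$ be the averages of two disjoint blocks of $\lfloor\epsilon n/4\rfloor\ge\epsilon n/8$ statistics. They have mean $c=\theta+b$ and satisfy (1) with $\tau^2=8K^2/(\epsilon n)$. Draw $z$ as in Sec. III-B with $\beta=\epsilon^2/(192K^2)$, so that $C=\beta^{-3}$ and $24\tau^2\beta=\epsilon/n$.

At least $n(1-\epsilon/2)\ge n/(1+\epsilon)$ statistics remain. Let $\bar t$ be their average, and set
$$\hat\theta=\operatorname{Re}\big[z+P_z(\bar t-z)\big].$$
Since $\bar t$ is independent of $z$,
$$\operatorname{Cov}(\hat\theta\mid z)\le\frac{(1+\epsilon)\kappa}{n}S_z^2\le\frac{(1+\epsilon)\kappa}{n}S_z .$$
The conditional bias is
$$g_z=\mathbb E[\hat\theta\mid z]-\theta=\operatorname{Re}\big[(I-P_z)(z-c)\big]+b .$$
This proves (4) with $\Delta=\mathbb E[g_zg_z^\top]$.

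Let $\Lambda_n$ be the quantity $\Lambda$ of Lemma 2. That lemma gives
$$\|\mathbb E\hat\theta-\theta\|^2\le\operatorname{tr}\Delta\le24\mathcal E+2\|b\|^2=\frac{\epsilon d+\epsilon C\Lambda_n}{n}+50\|b\|^2\le\delta_n,$$
as well as $\mathbb E\|z-\theta\|^2\le34C\mathcal E+2\|b\|^2\le2C\delta_n$.

Finally, $a_0=\tau^2/\beta^2$ is proportional to $1/n$. The number $\Lambda_n$ is the increment of $\log F(\theta;\cdot)$ over the four octaves $[a_0/2,8a_0]$. That function is nondecreasing with values in $[0,\log D]$, so (5) follows by telescoping.

Averaging $\hat\theta$ over the auxiliary randomness gives a deterministic estimator with the same bias and no larger error matrix.

## Appendix E

Rescale so that $\sigma=1$. For $\theta_0\in\Theta$ and $0<s<2$, Lemma 1(b)–(c) gives
$$1\le F(\theta_0;2-s)\le F(c;2)\,e^{\|c-\theta_0\|^2/(2s)} .$$
Letting $s\to2$,
$$F(c;2)\ge e^{-\operatorname{dist}^2(c,\Theta)/4}. \tag{17}$$

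For $a\ge2$ and $2\le\alpha\le3$, we have $D\ge F(c;a,\alpha)\ge(4/(a\alpha))^{d/2}F(c;2)$. With $Q$ as in App. A, we also have
$$\nu[Q]\le2\log\nu[e^{Q/2}]\le2\log\big(2^dD/F(c;a,\alpha)\big).$$
Thus $|\log F|$, $\|m-c\|^2$, $v_1$, and $v_2$ are bounded by a polynomial in $a$ and $\|c\|$. This justifies the differentiations and integrations by parts below.

*Step 1: the density at the observation.* Let
$$g(s)=\mathbb E\log F(\theta+\sqrt s\,w;\,2,\,2+s),\qquad0\le s\le1 .$$
By the heat equation, (11), (12), and Lemma 1(a), with $a=2$ and $\alpha=2+s$,
$$g'(s)=\frac12\,\mathbb E\Big[\frac{v_1}{a^2}-\frac ka+\frac{v_2}{\alpha^2}-\frac d\alpha\Big]\ge\frac{d-k}{4}.$$
Therefore
$$-4\,\mathbb E\log F(y;2,3)\le k-d-4\log F(\theta;2). \tag{18}$$

*Step 2: the risk for fixed $a\ge2$.* Write
$$m_a=m(y;a,3),\qquad r=\|m_a-y\|^2,\qquad\Phi(a)=-2a\log F(y;a,3).$$
Stein's identity [23] and (11) give $\mathbb E\|m_a-\theta\|^2=\mathbb E[r+2v_1/a]-k$. By (12), $\Phi'=\Phi/a+d-(r+v_1)/a$, and hence
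$$r+\frac{2v_1}{a}=2d+\Phi-2\Phi'+\Big(1-\frac2a\Big)(r-\Phi).$$
Lemma 1(d) states that $r-\Phi\le2a\log F(m_a;a,3)$. Thus
$$\mathbb E\|m_a-\theta\|^2\le2d-k+\mathbb E[\Phi-2\Phi']+2(a-2)\,\mathbb E\log F(m_a;a,3). \tag{19}$$

*Step 3: averaging over $a$.* Put $a=2+2u$ and
$$\bar R=\int_0^\infty\mathbb E\|m_a-\theta\|^2e^{-u}du .$$
By convexity, $\bar R$ bounds the MSE of (7). Integration by parts gives $\int_0^\infty(\Phi-2\Phi')e^{-u}du=\Phi(2)$. Combining this with (18) and (19),
$$\bar R\le d+4\int_0^\infty\mathbb E\log\frac{F(m_a;a,3)}{F(\theta;2)}\;ue^{-u}\,du. \tag{20}$$
Lemma 1(c) and (17) now give (8).

*Step 4: integration over noise levels.* Let $\theta\in\Theta$ and $0<\delta<1$. Apply Lemma 1(b) with $s=2u/\delta$, followed by (13). With $\gamma_u=\frac32+u(1+1/\delta)$, the result is
$$4u\log F(m_a;a,3)\le\delta\|m_a-\theta\|^2+\delta d\,|2u-1|+4u\log F(\theta;2\gamma_u).$$
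Insert this into (20), and use $\int_0^\infty|2u-1|e^{-u}du=4e^{-1/2}-1<3/2$. Restoring $\sigma$,
$$(1-\delta)\frac{\mathbb E\|\hat\theta-\theta\|^2}{\sigma^2}\le\Big(1+\frac{3\delta}2\Big)d+4\int_0^\infty\log\frac{F(\theta;2\gamma_u\sigma^2)}{F(\theta;2\sigma^2)}\;ue^{-u}\,du .$$

The logarithm is nonnegative. Its integral against $d\sigma^2/\sigma^2$ is at most $\log\gamma_u\cdot\log D$, because $\log F(\theta;\cdot)$ is nondecreasing with values in $[0,\log D]$. By Jensen's inequality,
$$\int_0^\infty ue^{-u}\log\gamma_u\,du\le\log\Big(\frac72+\frac2\delta\Big).$$
Choose $\delta=2\epsilon/(5+2\epsilon)$. Then
$$\frac{1+3\delta/2}{1-\delta}=1+\epsilon,\qquad\frac4{1-\delta}\le6,\qquad\frac72+\frac2\delta\le\frac{11}\epsilon,$$
which proves (9).

## Appendix F

Give the first factor of $\Theta$ the prior $\mathcal N(0,sI)$. Independently, let the second factor be $e_j$ with $j$ uniform. The Bayes risk is then
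$$\frac{ds\sigma^2}{s+\sigma^2}+1-\mathbb E\,p_j,$$
where $p_j$ is the posterior probability of the true index.

Fix $0<\eta<2$ and let $\sigma_0^{-2}=(2-\eta)\log D$. Denote the last $D$ observed coordinates by $y_i$. At noise level $\sigma_0$, as $D\to\infty$,
$$y_j\to1,\qquad\max_{i\ne j}y_i\to\sqrt{2/(2-\eta)}>1$$
in probability. Since $p_j\le\exp\big((y_j-\max_{i\ne j}y_i)/\sigma_0^2\big)$, it follows that $\mathbb Ep_j\to0$.

The Bayes risk for the second factor is nondecreasing in $\sigma$. It is therefore $1-o(1)$ uniformly over $\sigma\ge\sigma_0$. Letting $s\to\infty$ at $\sigma=\sigma_0$, and then letting $\eta\to0$ slowly with $D$, proves the first claim.

For the second claim, restrict the integral in (9) to $\sigma_0^2\le\sigma^2\le T\sigma_0^2$, drop the positive part, and average over the prior. As $s\to\infty$, this bounds the supremum from below by
$$(1-o(1))(1-1/T)(2-\eta)\log D-\epsilon d\log T .$$
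Letting $T\to\infty$ and $\eta\to0$ slowly completes the proof.
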